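# Error amplification in the IFEAST algorithm: a logarithmic lower bound for rational filters and a square-root law for MINRES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The IFEAST eigensolver of Gavin and Polizzi applies a rational filter by solving shifted linear systems to a residual tolerance $\epsilon$. Its convergence theory bounds the resulting error by $\epsilon\Delta$, where $\Delta$ is a weighted sum of resolvent norms. We determine how far this bound can be improved for Hermitian matrices in exact arithmetic.

First, among real filters with simple poles and for relative spectral gap $g\to0$, the smallest worst-case $\Delta$ per unit of filter separation is $\frac2\pi\log\frac4g+o(1)$. The usual circular contour attains this value asymptotically.

Second, for regular quadrature rules on a circle, including the trapezoidal rule, an arbitrary solver can produce an error of order $\epsilon\Delta$, but MINRES behaves differently. If it starts from zero and $\epsilon<1$ is $\alpha$ times the eigenvector residual, its contribution to the next residual is $O(\epsilon\sqrt{\Delta\log(2/\alpha)})$. An explicit tridiagonal example attains order $\epsilon\sqrt\Delta$ for large $\Delta$ and every $\alpha\le1/2$. In particular, for any fixed $\alpha\le1/2$ and sufficiently many nodes, one IFEAST step can enlarge the residual by an arbitrarily large factor, although exact FEAST contracts it.

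**Key words.** FEAST, contour integration, eigenvalue problem, MINRES, inexact solves, lower bounds

## 1. Introduction

Contour integral eigensolvers replace an eigenvalue problem by independent shifted linear systems [2]. When the systems are solved iteratively, each solve stops on its own and leaves its own error. The standard analysis adds the norms of these errors.

We ask whether that sum can be reduced by a better filter, and whether the errors of an actual Krylov solver can line up as the analysis allows. Throughout, $A$ is Hermitian, arithmetic is exact, and $c,C$ are positive absolute constants.

### 1.1. The IFEAST Algorithm

We normalize the search interval to $(-1,1)$. IFEAST [1] uses a filter

$$\hat\rho(\mu)=\sum_{k=1}^{n_c}\frac{\omega_k}{z_k-\mu}.$$

For each current unit Ritz vector $x$, it finds vectors $y_k$ whose residuals $r_k=x-(z_kI-A)y_k$ satisfy $\|r_k\|\le\epsilon$. It then forms

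$$q=\sum_k\omega_ky_k=\hat\rho(A)x-\mathcal E,\qquad \mathcal E=\sum_k\omega_k(z_kI-A)^{-1}r_k, \tag{1.1}$$

and applies Rayleigh–Ritz to the $m_0$ vectors $q$. The tolerance $\epsilon$ is $\alpha$ times the largest residual of a Ritz pair in the interval, where $0<\alpha<1$.

The analysis in [1] rests on

$$\|\mathcal E\|\le\epsilon\Delta(A),\qquad \Delta(A)=\sum_k\|\omega_k(z_kI-A)^{-1}\|. \tag{1.2}$$

It leads to the convergence criterion

$$\alpha_j\Delta(A)<|\gamma_j|-|\gamma_{m_0+1}|. \tag{1.3}$$

Here the $\gamma_j$ are the eigenvalues of $\hat\rho(A)$ in order of decreasing modulus, and $\alpha_j$ is the ratio of $\epsilon$ to the error in the $j$th eigenvector.

### 1.2. Challenges for IFEAST

Gavin and Polizzi note that $\Delta(A)$ grows as the shifts approach the spectrum, and they choose $\alpha$ heuristically. Section 2.1 shows that no real filter with simple poles avoids this growth. Sections 2.2 and 3 show that its effect depends on the solver.

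For the trapezoidal rule, fixed $\alpha\le1/2$ and $n_c\to\infty$, the worst-case contribution of the solves to the next eigenvector residual is as follows.

| Solver | Worst-case contribution |
|---|---|
| Any solver that passes the stopping test | $\Theta(\epsilon\log n_c)$ |
| MINRES, with the same test | $\Theta(\epsilon\sqrt{\log n_c})$ |

### 1.3. Prior Work: Inexact Filters and Shifted Krylov Methods

Inexact subspace iteration with one shift is analyzed in [5]. For FEAST, solver accuracy is studied experimentally in [4] and treated as a perturbation of the filter in [3]. The Zolotarev filters of [7] optimize the convergence factor under exact solves, whereas our Theorem 1 optimizes the tolerance allowed by (1.3).

For Rayleigh quotient iteration, Jia [6] shows that the structure of MINRES residuals permits looser tolerances than a general analysis predicts. That setting has one shift per step.

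The closest work with many shifts concerns matrix functions. Van den Eshof et al. [8] bound the error for the sign function by conjugate gradient residuals for $A^2$, and they give rules for retiring converged shifts. Chen, Greenbaum, Musco and Musco bound Lanczos errors by integrating the norms of shifted errors [9]. They also integrate minimal residual iterates that share a common step count [10].

To our knowledge, neither a square-sum bound for separately stopped solves nor a matching example was previously known. Our tools are classical: kernel polynomials, the inequalities of Harnack and Hardy, the equilibrium measure of a condenser, and Stieltjes strings [13].

## 2. Error Amplification in IFEAST

The proofs for this section are in Appendix A.

### 2.1. Choosing the Filter

Let $0<a<b$. Suppose the wanted eigenvalues lie in $E=[-a,a]$ and the others lie in $F=\{\mu\in\mathbb R:|\mu|\ge b\}$. For a filter with poles outside $\Sigma=E\cup F$, put

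$$\Delta_\Sigma=\sum_k\frac{|\omega_k|}{\operatorname{dist}(z_k,\Sigma)},\qquad \operatorname{sep}\hat\rho=\min_E|\hat\rho|-\sup_F|\hat\rho|.$$

These are the worst-case values of the two filter-dependent quantities in (1.3). Diagonal matrices with spectrum in $\Sigma$ approach both at once. Let $\mathbf K$ be the complete elliptic integral of the first kind, as a function of the modulus.

**Theorem 1.** *Every filter $\hat\rho(\mu)=\omega_0+\sum_k\omega_k/(z_k-\mu)$ that is real on $\Sigma$ satisfies*

$$\Delta_\Sigma\ge\frac{4a}{\pi b}\,\mathbf K(a/b)\,\operatorname{sep}\hat\rho.$$

*For $a=1-g$ and $b=1+g$, the infimum of $\Delta_\Sigma/\operatorname{sep}\hat\rho$ over such filters with positive separation is*

$$\frac2\pi\log\frac4g+o(1)\qquad(g\to0).$$

*The trapezoidal rule on the unit circle, with $n_c\to\infty$, attains this value up to $o(1)$.*

The largest $\alpha_j$ that (1.3) can certify for all matrices with gap $g$ is therefore asymptotic to $\pi/(2\log(4/g))$, however many poles are used.

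### 2.2. Solving the Linear Systems with MINRES

A *circular rule* has nonreal nodes $z_k=e^{i\theta_k}$ and weights $\omega_k=c_kz_k$, where $c_k>0$ and $\sum c_k=1$. It is symmetric under conjugation. With $t_k=|\operatorname{Im}z_k|$, define

$$D_\ell=\sum_{2^{-\ell-1}<t_k\le2^{-\ell}}\frac{c_k}{t_k},\qquad \Delta=\sum_{\ell\ge0}D_\ell,\qquad \Delta_2=\Big(\sum_{\ell\ge0}D_\ell^2\Big)^{1/2}.$$

Then $\Delta$ is the maximum of $\Delta(A)$ over Hermitian $A$. We call the rule *$B$-regular* if all $D_\ell\le B$ and all $t_k\ge2^{-B\Delta}$. In that case $\Delta_2\le\sqrt{B\Delta}$.

The trapezoidal rule has $c_k=1/n_c$ and $\theta_k=(2k-1)\pi/n_c$, with $n_c$ even. It is regular with an absolute constant $B$, because

$$D_\ell\le4,\qquad t_k\ge2/n_c,\qquad \Delta=\tfrac2\pi\log n_c+O(1).$$

Its filter is $1/(1+\mu^{n_c})$. Geometrically graded rules, with a fixed number of nodes on each successive dyadic scale and $c_k\asymp t_k$, are also regular. They have $\Delta\asymp n_c$.

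By MINRES we mean the minimal residual method for shifted Hermitian systems [11], started from zero and applied to one column at a time. Conjugate shifts take equal numbers of steps. This is automatic under the IFEAST stopping test, since their residual norms coincide.

**Theorem 2.** *Use a circular rule and a unit vector $x$. Let the $y_k$ be MINRES iterates, with otherwise arbitrary step counts, such that $\|r_k\|\le\epsilon<1$.*

*(a) The error in (1.1) satisfies*

$$\|\mathcal E\|\le C\epsilon\,\Delta_2\sqrt{\log(2/\epsilon)}.$$

*(b) If $\lambda\in[-1,1]$, $\|Ax-\lambda x\|\le\varrho$ and $\epsilon=\alpha\varrho$ with $0<\alpha<1$, then*

$$\|(A-\lambda I)\mathcal E\|\le C\epsilon\,\Delta_2\sqrt{\log(2/\alpha)}.$$

*(c) If all $D_\ell\le B$ and every eigenvalue is at distance at least $g\in(0,1]$ from $\pm1$, both bounds hold with $B\sqrt{\log(2/g)}$ in place of $\Delta_2$.*

The dyadic scales of the contour thus contribute through a sum of squares. Part (b) bounds the contribution of the solves to the next eigenvector residual. Its amplification factor depends neither on $\|A\|$ nor on how far the iteration has converged.

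### 2.3. Convergence

Suppose $A$ has $m\ge1$ eigenvalues in $(-1,1)$. Let $\gamma_{\rm in}$ be the minimum of $|\hat\rho|$ over these, and let $\gamma_{\rm out}$ be its maximum over the others.

**Corollary 3.** *Run IFEAST with a circular rule, MINRES and $m_0=m$. If*

$$\kappa=\frac{\gamma_{\rm out}+C\alpha\Delta_2\sqrt{m\log(2/\alpha)}}{\gamma_{\rm in}}<1,$$

*then the iteration converges locally to the wanted invariant subspace. The Frobenius norm of the block residual decreases by a factor of at most $\kappa+o(1)$ per step.*

For a regular rule, fixed $m$ and fixed $\gamma_{\rm in}-\gamma_{\rm out}>0$, a tolerance $\alpha$ of order $(\Delta\log 2\Delta)^{-1/2}$ therefore suffices. The triangle inequality certifies only order $1/\Delta$.

## 3. Results and Discussions

Fix a circular rule and an integer $N\ge3$ with $\min t_k\ge2^{-N}$. Put $\beta=4^{-N}$.

The filter is unchanged when both $A$ and the nodes change sign. We may therefore assume that the nodes with $\operatorname{Re}z_k\ge0$ carry at least half of $\Delta$. For those nodes,

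$$|z_k-1-\beta|\le\sqrt2\,t_k+\beta\le1.6\,t_k. \tag{3.1}$$

### 3.1. Example I: An Arbitrary Solver

Take $A=\operatorname{diag}(0,1+\beta)$ and $x=(\cos\varphi,\sin\varphi)^T$. Let each $r_k$ have norm $\epsilon$ and point along the second coordinate. Choose the phases so that all terms of $\mathcal E$ are real and have one sign. By (3.1),

$$\|\mathcal E\|=\epsilon\sum_k\frac{c_k}{|z_k-1-\beta|}\ge\frac{\epsilon\Delta}4.$$

Choose this sign so that $-\mathcal E$ reinforces the second component of $\hat\rho(A)x$. Since $\hat\rho(0)=1$ and $\epsilon=\alpha(1+\beta)|\sin\varphi\cos\varphi|$, the next angle satisfies

$$|\tan\varphi'|\ge\tfrac14\alpha\Delta\,|\sin\varphi|.$$

The wanted eigenvector is thus repelling when $\alpha\Delta>4$. An analysis that uses only the residual norms cannot improve the order $1/\Delta$.

### 3.2. Example II: MINRES

**Theorem 4.** *Let $0<\alpha\le1/2$. There is a real symmetric tridiagonal matrix of order $O(N)$ whose only eigenvalue in $[-1,1]$ is a simple eigenvalue $0$, with the following property.*

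*There are unit vectors $x$ arbitrarily close to its eigenvector for which MINRES, stopped at each shift as soon as*

$$\|r_k\|\le\epsilon=\alpha\|Ax-\lambda x\|,\qquad \lambda=x^TAx,$$

*produces*

$$\min\{\|\mathcal E\|,\ \|(A-\lambda I)\mathcal E\|\}\ge\Big(\frac{c\Delta}{\sqrt N}-3\Big)\epsilon. \tag{3.2}$$

*For the trapezoidal rule, exact FEAST has convergence factor below $1/2$ on this matrix. One IFEAST step from $x$ multiplies the eigenvector residual by at least $c\alpha\sqrt{\log n_c}-2$.*

For a $B$-regular rule we can take $N=O(B\Delta)$. The exponent $1/2$ of $\Delta$ in Theorem 2 is therefore optimal. For fixed $\alpha\le1/2$ and large $\Delta$, part (b) has the exact order.

**Construction.** Increasing $N$ to at least $2^{15}$ changes only the constants. Put

$$n=2N,\qquad M=\max\Big\{\frac14,\frac{4096}{\alpha^2n}\Big\},\qquad w=\frac Mn.$$

Then $M\le\alpha^{-2}/16$. Define masses and their partial sums by

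$$w_0=1,\quad w_1=M,\quad w_2=\dots=w_n=w,\qquad W_i=\sum_{j\le i}w_j.$$

Define positions and lengths by

$$X_0=0,\qquad X_i=2^{i-5}\ \ (i\ge1),\qquad l_i=\frac{X_{i+1}-X_i}{W_i}.$$

On $\mathbb C^{n+1}$ with inner product $\langle f,h\rangle=\sum w_if_i\bar h_i$, let

$$(Jf)_i=\frac1{w_i}\Big(\frac{f_i-f_{i-1}}{l_{i-1}}+\frac{f_i-f_{i+1}}{l_i}\Big),$$

where terms with missing neighbors are omitted. This is a string with free ends. In the normalized coordinate basis, $J$ is symmetric, tridiagonal and positive semidefinite. Its unit null vector is $e=(1,\dots,1)/\sqrt{W_n}$.

With $A'=(1+\beta)I+J$ and $f^0=(1,0,\dots,0)$, take

$$A=0\oplus A',\qquad x\propto 1\oplus\delta\,(A')^{-1}f^0,\qquad\delta\downarrow0. \tag{3.3}$$

Each halving of $t_k$ makes MINRES reach about one more site of the string. Every shift near $1$ then leaves a residual component of order $\epsilon/\sqrt N$ along $e$, and these components add in (1.1). Appendix A.4 proves this.

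## 4. Conclusion

The quantity $\Delta$ of Gavin and Polizzi is logarithmic in the gap even for the best real filter with simple poles. On a circular contour it also gives the correct order of error amplification for an arbitrary solver. For MINRES with a regular circular rule and fixed $\alpha\le1/2$, the correct order is $\sqrt\Delta$.

These results are asymptotic and the constants are not optimized. For the small trapezoidal rules in common use, $\Delta$ is itself modest.

Two questions remain. We do not know whether the factor $\sqrt{\log(2/\alpha)}$ can be removed. Also, Theorem 4 rules out a convergence bound uniform in $n_c$ and $A$, but it concerns one step and does not prove that IFEAST with MINRES diverges.

## Appendix A. Derivation of the Bounds

### A.1. General Filters

We prove Theorem 1. The function

$$f(z)=(z^2-a^2)^{-1/2}(b^2-z^2)^{-1/2},$$

taken positive on $(a,b)$, is holomorphic outside $\Sigma$ and is $O(|z|^{-2})$ at infinity. Put $v(\mu)=|(\mu^2-a^2)(\mu^2-b^2)|^{-1/2}$. The boundary values of $f$ from above are $-iv$ on $E$ and $iv$ on $F$. Cauchy's formula gives

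$$f(z)=\frac1\pi\Big(\int_E-\int_F\Big)\frac{v(\mu)\,d\mu}{z-\mu},\qquad \int_Ev=\int_Fv=\frac{2\mathbf K(a/b)}b.$$

If the separation is not positive there is nothing to prove. Otherwise $\hat\rho$ has one sign on $E$, which we take to be positive. Then

$$\frac{2\mathbf K(a/b)}{\pi b}\operatorname{sep}\hat\rho\le\frac1\pi\Big(\int_E-\int_F\Big)\hat\rho\,v=\sum_k\omega_kf(z_k).$$

It remains to show that $|f(z)|\operatorname{dist}(z,\Sigma)\le1/(2a)$.

- If $\operatorname{Re}z\in\Sigma$, use $|z^2-s^2|\ge2s|\operatorname{Im}z|$ for $s=a$ and $s=b$.
- If $a<\operatorname{Re}z<b$, use $\operatorname{dist}(z,\Sigma)^2\le|z-a||z-b|$ and $|z+a||z+b|\ge4a^2$. The other gap is symmetric.

For $a=1-g$ and $b=1+g$, the lower bound equals $\frac2\pi\log(4/g)+o(1)$. This follows from $\mathbf K(k)=\log(4/\sqrt{1-k^2})+o(1)$.

For the upper bound we use

$$\operatorname{dist}(e^{i\theta},\Sigma)^2\ge(1-g)(g^2+\sin^2\theta),\qquad0\le\theta\le\pi/2.$$

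Indeed, the left side equals $\sin^2\theta\ge g$ when $\cos\theta\le1-g$. Otherwise it equals $g^2+4(1-g)\sin^2(\theta/2)$.

As $n_c\to\infty$, the trapezoidal filter has separation tending to $1$, and

$$\lim\Delta_\Sigma\le\frac{2}{\pi\sqrt{1-g}}\int_0^{\pi/2}\frac{d\theta}{\sqrt{g^2+\sin^2\theta}}=\frac2\pi\log\frac4g+o(1).\qquad\square$$

### A.2. MINRES

We treat the nodes with $\operatorname{Re}z_k\ge0$. The others follow by changing signs.

Let $\nu$ be the spectral measure of $A-I$ with respect to $x$. We identify $p(A-I)x$ with $p\in L^2(\nu)$. Let $p_i$ be the real orthonormal polynomials of $\nu$, and put

$$P_n=(p_0,\dots,p_n),\qquad K_n(\zeta)=\|P_n(\zeta)\|^2.$$

Then $K_n(\zeta)^{1/2}$ is the maximum of $|p(\zeta)|$ over $\deg p\le n$ and $\|p\|\le1$.

At the shift $z=1+\zeta$, MINRES minimizes $\|r\|$ subject to $\deg r\le n$ and $r(\zeta)=1$. Unless the residual vanishes, Cauchy–Schwarz gives

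$$r(y)=\frac1{K_n(\zeta)}\sum_{i\le n}\overline{p_i(\zeta)}\,p_i(y),\qquad\|r\|^2=\frac1{K_n(\zeta)}. \tag{A.1}$$

A node in the upper right quadrant has $\zeta=\xi+it$ with $-t\le\xi\le0$. Hence

$$t\le|\zeta|\le\sqrt2\,t,\qquad|\zeta-y|\ge\max\{t,|y|/\sqrt2\}\quad(y\in\mathbb R). \tag{A.2}$$

Fix a real polynomial $\phi$ of degree at most one, with $\|\phi\|\le1$ and $\Phi=|\phi(0)|>0$. For $n\ge1$,

$$K_n(0)\ge\Phi^2,\qquad K_n(\zeta)\ge|\phi(\zeta)|^2\ge\Phi^2/2. \tag{A.3}$$

**Lemma A.1.** *If $n\ge1$ and $\|P_n(\zeta)\|\le H\Phi$, then $\|P_n(s)\|\le3(2H)^6\Phi$ for all complex $s$ with $|s|\le t$.*

*Proof.* Let $\deg p\le n$ and $\|p\|\le1$. Factor $|p|^2+\phi^2=|G|^2$ on $\mathbb R$, where $\deg G\le n$ and $G$ has no zeros in the open upper half-plane. Since $\|G\|\le\sqrt2$, we have $|G(\zeta)|\le\sqrt2H\Phi$.

By the maximum principle, $|G(s)|$ dominates $|\phi(s)|$, $|p(s)|$ and $|p(\bar s)|$ in the upper half-plane. Thus $h=\log|G/\phi|$ is nonnegative and harmonic there, and $h(\zeta)\le\log2H$.

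Let $|s|\le t$ and $s'=\operatorname{Re}s+it$. Since $|G|$ increases along upward vertical lines, $|p(s)|\le|G(s')|$.

The points $s'$ and $\zeta$ both have height $t$ and are at most $2t$ apart. Harnack's inequality gives $h(s')\le(3+2\sqrt2)h(\zeta)\le6h(\zeta)$. Also $|\phi(s')|\le3|\phi(\zeta)|$. Therefore

$$|p(s)|\le3|G(\zeta)|e^{5h(\zeta)}\le3(2H)^6\Phi.\qquad\square$$

**Proposition A.2.** *Let $\mathcal S$ be a set of nodes with $\operatorname{Re}z_k\ge0$, closed under conjugation. Let $\mathcal E_{\mathcal S}$ and $\Delta_2(\mathcal S)$ denote the sums restricted to $\mathcal S$. If $\epsilon<1$ and $\epsilon\Phi\le2$, then*

$$\|\mathcal E_{\mathcal S}\|\le C\epsilon\,\Delta_2(\mathcal S)\sqrt{\log\frac4{\epsilon\Phi}}.$$

*Proof.* It suffices to treat the case $\epsilon/2<\|r_k\|\le\epsilon$ for all nodes. The general case follows by applying it with tolerances $2^{-i}\epsilon$ and summing over $i\ge0$.

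Write $\Delta_2$ for $\Delta_2(\mathcal S)$. Let $k$ range over the upper nodes, and let $n_k\ge1$ be their step counts. Put

$$a_k=\frac{c_k}{t_k},\qquad H=\frac2{\epsilon\Phi},\qquad\Lambda=3(2H)^6,\qquad\eta=\frac1{8\Lambda},\qquad L=\log\frac1\eta.$$

We must prove a bound $C\epsilon\Delta_2\sqrt L$.

Assign node $k$ to level $j=j(k)\ge0$ if $\eta^{j+1}<t_k\le\eta^j$. Put

$$I_j=[-\eta^{j+2},\eta^{j+2}],\qquad A_j=\sum_{j(k)=j}a_k.$$

Each level meets $O(L)$ dyadic scales, and each dyadic scale meets at most two levels. Hence

$$\sum_jA_j^2\le CL\Delta_2^2. \tag{A.4}$$

*Step 1: isolate the part near the endpoint.* Put

$$h(y,t)=\min\{1,\ |y|/(\eta^2t),\ t/|y|\}.$$

By (A.2),

$$\Big|\frac{z_k}{\zeta_k-y}-\frac{z_k}{\zeta_k}\mathbf 1_{I_{j(k)}}(y)\Big|\le\frac{\sqrt2}{t_k}h(y,t_k).$$

For each $y$ we have $\sum_\ell h(y,2^{-\ell})^2\le CL$. The sum of $a_k|r_k|$ over dyadic scale $\ell$ has norm at most $\epsilon D_\ell$. Pointwise Cauchy–Schwarz therefore gives

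$$\Big\|\sum_ka_kh(\cdot,t_k)|r_k|\Big\|\le C\epsilon\Delta_2\sqrt L.$$

Next, $z_k/\zeta_k=\frac12-\frac i2\cot(\theta_k/2)$. After pairing conjugate nodes, what remains of $\mathcal E_{\mathcal S}$ is

$$\sum_kc_k\big(\operatorname{Re}r_k+\cot(\theta_k/2)\operatorname{Im}r_k\big)\mathbf 1_{I_{j(k)}}.$$

The real parts contribute at most $\epsilon\sum c_k\le\epsilon\sum2^{-\ell}D_\ell\le C\epsilon\Delta_2$. Since $\cot(\theta_k/2)\le2/t_k$, it remains to bound

$$\Big\|\sum_ka_k\,|\operatorname{Im}r_k|\,\mathbf 1_{I_{j(k)}}\Big\|. \tag{A.5}$$

*Step 2: assign levels to the polynomials.* Let $T_i$ be the largest $T\le1$ such that $\|P_i(s)\|\le\Lambda\Phi$ for all $|s|\le T$. Set $T_i=0$ if there is no such $T$.

The $T_i$ are nonincreasing and $T_0=1$. By (A.1) and Lemma A.1, $T_{n_k}\ge t_k$. When $T_i>0$, the Schwarz lemma gives

$$\|P_i(s)-P_i(0)\|\le\frac{\Phi|s|}{4\eta T_i}\qquad(|s|\le T_i). \tag{A.6}$$

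Assign index $i$ to level $j$ if $\eta^{j+1}<T_i\le\eta^j$. Let $d_j$ be the sum of $p_i(0)^2$ over level $j$, and put $S_j=d_0+\dots+d_j$. We claim that

$$\nu(I_j)\le2/S_j. \tag{A.7}$$

Let $i$ be the last index of level at most $j$, so that $S_j=K_i(0)$. If $i=0$ the claim is immediate. Otherwise, (A.3) and (A.6) show that $P_i(y)\cdot P_i(0)\ge\frac34S_j$ on $I_j$. This polynomial has squared norm $S_j$, which proves (A.7).

*Step 3: replace $r_k(y)$ by $r_k(0)$.* On $I_{j(k)}$ we have $|y|\le\eta t_k$. By (A.6),

$$|r_k(y)-r_k(0)|\le\frac{\epsilon\Phi|y|}{4\eta t_k}.$$

Summing a geometric series over the dyadic scales gives

$$\sum_ka_k|r_k(y)-r_k(0)|\,\mathbf 1_{I_{j(k)}}(y)\le C\epsilon\Phi\Delta_2.$$

This function is supported on $I_j$, where $j$ is the first level containing a node. For that level $S_j\ge\Phi^2$ by (A.3). By (A.7), the replacement changes (A.5) by at most $C\epsilon\Delta_2$.

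*Step 4: bound $\operatorname{Im}r_k(0)$.* Let node $k$ have level $j$, and write $K=K_{n_k}(\zeta_k)\ge\epsilon^{-2}$. Every index $i\le n_k$ has level at most $j$.

We claim that the numbers $\operatorname{Im}p_i(\zeta_k)$, taken over $i\le n_k$ of level $j-l$, have Euclidean norm at most $4\cdot2^{-l}\sqrt K$. For $l\le1$ this follows from the definition of $K$. For $l\ge2$, apply (A.6) to the last index of that level. Since $P_i(0)$ is real, the norm is at most

$$\frac{\sqrt2\,\Phi}4\,\eta^{l-2}\le\frac12\eta^{l-2}\sqrt K,$$

where we used (A.3). This proves the claim. Formula (A.1) now gives

$$|\operatorname{Im}r_k(0)|\le4\epsilon\sum_{l=0}^j2^{-l}\sqrt{d_{j-l}}. \tag{A.8}$$

*Step 5: sum over the levels.* We use the classical inequality [12, Theorem 341]

$$\int_0^\infty\!\!\int_0^\infty\frac{f(s)f(s')}{\max(s,s')}\,ds\,ds'\le4\int_0^\infty f(s)^2\,ds\qquad(f\ge0).$$

Fix $l$ and set $S_{-1}=0$. Take $f=A_{j+l}/\sqrt{d_j}$ on each nonempty interval $(S_{j-1},S_j]$, and $f=0$ elsewhere. The $I_j$ are nested, so (A.7) yields

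$$\Big\|\sum_jA_{j+l}\sqrt{d_j}\,\mathbf 1_{I_{j+l}}\Big\|^2\le2\sum_{j,j'}\frac{A_{j+l}A_{j'+l}\sqrt{d_jd_{j'}}}{S_{\max(j,j')}}\le8\sum_jA_j^2.$$

Together with (A.4), (A.8) and Step 3, this bounds (A.5) by $C\epsilon\Delta_2\sqrt L$. $\square$

*Proof of Theorem 2.* For (a), apply the proposition with $\phi=1$ to each half of the contour.

For (b), let $\mathcal S$ be the right half and put $d=1-\lambda\in[0,2]$. By (A.2), $\|(A-I)(z_kI-A)^{-1}\|\le\sqrt2$. Hence

$$\|(A-\lambda I)\mathcal E_{\mathcal S}\|\le\sqrt2\,\epsilon+d\,\|\mathcal E_{\mathcal S}\|.$$

If $d>0$, take $\phi(y)=(y+d)/\varrho$. Then $\|\phi\|\le1$ and $\epsilon\Phi=\alpha d\le2$. The claim follows from

$$d\sqrt{\log(4/(\alpha d))}\le C\sqrt{\log(2/\alpha)}\qquad\text{and}\qquad1=\sum c_k\le C\Delta_2.$$

The left half is symmetric.

For (c), the nodes with $t_k\le g$ have total weight $\sum c_k\le4Bg$. Their resolvents have norm at most $\sqrt2/g$ by (A.2), so they contribute $O(B\epsilon)$. The remaining nodes occupy $O(\log(2/g))$ dyadic scales, and we apply the proposition to them. The term $\sqrt2\,\epsilon$ is absorbed because $1=\sum c_k\le2B$. $\square$

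### A.3. Local Convergence

We prove Corollary 3. Let $X$ hold orthonormal Ritz vectors with Ritz values $\Theta=\operatorname{diag}(\lambda_j)$, and put $R=AX-X\Theta$. Let $\psi$ be the largest angle between their span and the wanted subspace. For small $\psi$, all $\lambda_j$ lie in $(-1,1)$, and $\psi\asymp\|R\|_F$ with constants depending on $A$.

The filtered block $Q$ equals $\hat\rho(A)X+O(\psi)$. Its span is within $O(\psi)$ of the wanted subspace, and $\sigma_{\min}(Q)\ge\gamma_{\rm in}-O(\psi)$.

Column $j$ of $AQ-Q\Theta$ is $\hat\rho(A)R_j-(A-\lambda_jI)\mathcal E_j$. Since $X^*R=0$,

$$\|\hat\rho(A)R\|_F\le(\gamma_{\rm out}+O(\psi))\|R\|_F.$$

Apply Theorem 2(b) to each column with $\varrho=\max_j\|R_j\|$. The next residual satisfies

$$\|R'\|_F\le\frac{\|AQ-Q\Theta\|_F}{\sigma_{\min}(Q)}\le(\kappa+O(\psi))\|R\|_F.$$

From a sufficiently close start, this estimate keeps the iterates in the neighborhood and can be repeated. $\square$

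### A.4. The String

We prove Theorem 4. Fix a node $z$ in the upper right quadrant, and put $t=\operatorname{Im}z$ and $\zeta=z-1-\beta$.

*Step 1: MINRES on the string.* Consider the system $(\zeta I-J)y=f^0$. Up to sign, its Lanczos vectors are the normalized coordinate vectors.

Let $u_0=1,u_1,\dots,u_n$ solve the first $n$ rows of $Ju=\zeta u$. Summing these rows gives

$$u_j=1-\zeta\sum_{i<j}(X_{i+1}-X_i)\frac{\sigma_i}{W_i},\qquad\sigma_i=\sum_{j\le i}w_ju_j. \tag{A.9}$$

By (A.1), the residual after $p\le n$ steps is

$$s^{(p)}=\frac{(\bar u_0,\dots,\bar u_p,0,\dots,0)}{K_p},\qquad K_p=\sum_{j\le p}w_j|u_j|^2.$$

We show by induction that $|\sigma_i-W_i|\le W_i/4$ whenever $K_i\le\alpha^{-2}$. This is clear for $i=0$. If it holds for all indices below $j$, then (3.1) and (A.9) give

$$-\operatorname{Im}u_j\ge\tfrac12tX_j,\qquad|u_j-1|\le2tX_j. \tag{A.10}$$

For $i\ge2$, the condition $K_i\le\alpha^{-2}$ then implies

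$$tX_i\le\frac2{\alpha\sqrt w}. \tag{A.11}$$

Since $\alpha^2nM\ge4096$,

$$|\sigma_i-W_i|\le2tX_1M+4wtX_i\le\frac M8+\frac{8\sqrt w}\alpha\le\frac M4\le\frac{W_i}4.$$

For $i=1$ only the first term occurs. This completes the induction.

If $K_n\le\alpha^{-2}$, then (A.11) would give $2^{N-5}\le tX_n\le N/16$, which is false. So $K_n>\alpha^{-2}$.

*Step 2: the residual at the stopping step.* Let $p\le n$ satisfy

$$K_{p-1}\le\alpha^{-2}\le K_p. \tag{A.12}$$

Then (A.10) holds for $j\le p$. Since $K_1\le1+2M<\alpha^{-2}$, we have $p\ge2$. Moreover,

$$K_p\le1+4M+11wt^2X_p^2\le\tfrac12K_p+11wt^2X_p^2,$$

so $K_p\le22wt^2X_p^2$.

We also have $tX_p\le4/(\alpha\sqrt w)$. For $p\ge3$ this follows from (A.11) at $p-1$. For $p=2$ it follows from $X_2=1/8$. Using $W_n\le6M$, we obtain

$$\operatorname{Im}\langle s^{(p)},e\rangle=\frac{-\sum_{j\le p}w_j\operatorname{Im}u_j}{K_p\sqrt{W_n}}\ge\frac1{44\,tX_p\sqrt{6M}}\ge\frac{\alpha}{176\sqrt{12N}}. \tag{A.13}$$

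*Step 3: transfer to the eigenvalue problem.* For the vector (3.3), $\lambda=O(\delta^2)$ and $\epsilon=\alpha\delta+O(\delta^2)$. After $p+1\le n+1$ steps, the MINRES residual polynomial $\pi$ minimizes

$$\delta^{-2}|\pi(0)|^2+\|\pi(A')(A')^{-1}f^0\|^2$$

subject to $\pi(z)=1$ and $\deg\pi\le p+1$.

At $\delta=1$ this quadratic form is positive definite on these polynomials, so the minimizers stay bounded as $\delta\to0$. Every limit point is the unique minimizer under the additional constraint $\pi(0)=0$. Comparison with that minimizer also shows $\pi(0)=o(\delta)$.

The constrained polynomials have the form $(\mu/z)s(\mu)$, with $s(z)=1$ and $\deg s\le p$. The residual $r$ therefore satisfies

$$zr=\delta\,(0\oplus s^{(p)})+o(\delta).$$

In particular, for small $\delta$ the solve stops after $p+1$ steps for some $p$ satisfying (A.12).

*Step 4: add the shifts.* Identify $e$ with $0\oplus e$, an eigenvector of $A$ with eigenvalue $1+\beta$. Then

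$$\langle\mathcal E,e\rangle=\sum_kc_k\frac{\langle z_kr_k,e\rangle}{z_k-1-\beta}.$$

For nodes in the left half-plane the denominator has modulus at least $1$. For the others, $\beta\le t_k^2$ gives

$$\Big|\frac1{z_k-1-\beta}+\frac i2\cot\frac{\theta_k}2\Big|\le\frac32.$$

The upper right nodes carry at least $\Delta/4$, and they satisfy $\cot(\theta_k/2)\ge1/t_k$. Pairing conjugates and using (A.13), we get

$$\langle\mathcal E,e\rangle\ge\Big(\frac{\Delta}{704\sqrt{12N}}-\frac32-o(1)\Big)\epsilon.$$

Since $1+\beta-\lambda\ge1$ for small $\delta$, this proves (3.2).

Finally, take the trapezoidal rule. Then $\hat\rho(0)=1$, and $0<\hat\rho<1/2$ on the spectrum of $A'$. The vector $q$ in (1.1) equals $(1\oplus0)+O(\delta)$, and its Rayleigh quotient is $O(\delta^2)$. The component of the new eigenvector residual along $e$ is therefore

$$\delta\,\hat\rho(1+\beta)\langle f^0,e\rangle-(1+\beta)\langle\mathcal E,e\rangle+O(\delta^2).$$

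The first term has modulus below $\delta/2$, and the old residual has norm $\delta+O(\delta^2)$. Because $\Delta\asymp\log n_c$ and we may take $N\asymp\log n_c$, the ratio of the new residual to the old is at least $c\alpha\sqrt{\log n_c}-2$. $\square$

## References

1. B. Gavin and E. Polizzi, *An improved Krylov eigenvalue strategy using the FEAST algorithm with inexact system solves*, arXiv:1706.00692, 2017.
2. E. Polizzi, *Density-matrix-based algorithm for solving eigenvalue problems*, Phys. Rev. B 79 (2009), 115112.
3. P. T. P. Tang and E. Polizzi, *FEAST as a subspace iteration eigensolver accelerated by approximate spectral projection*, SIAM J. Matrix Anal. Appl. 35 (2014).
4. L. Krämer, E. Di Napoli, M. Galgon, B. Lang and P. Bientinesi, *Dissecting the FEAST algorithm for generalized eigenproblems*, J. Comput. Appl. Math. 244 (2013).
5. M. Robbé, M. Sadkane and A. Spence, *Inexact inverse subspace iteration with preconditioning applied to non-Hermitian eigenvalue problems*, SIAM J. Matrix Anal. Appl. 31 (2009).
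6. Z. Jia, *On convergence of the inexact Rayleigh quotient iteration with MINRES*, arXiv:0906.2238.
7. S. Güttel, E. Polizzi, P. T. P. Tang and G. Viaud, *Zolotarev quadrature rules and load balancing for the FEAST eigensolver*, SIAM J. Sci. Comput. 37 (2015).
8. J. van den Eshof, A. Frommer, Th. Lippert, K. Schilling and H. A. van der Vorst, *Numerical methods for the QCD overlap operator. I. Sign-function and error bounds*, Comput. Phys. Commun. 146 (2002).
9. T. Chen, A. Greenbaum, C. Musco and C. Musco, *Error bounds for Lanczos-based matrix function approximation*, arXiv:2106.09806.
10. T. Chen, A. Greenbaum, C. Musco and C. Musco, *Low-memory Krylov subspace methods for optimal rational matrix function approximation*, arXiv:2202.11251.
11. R. Freund, *On conjugate gradient type methods and polynomial preconditioners for a class of complex non-Hermitian matrices*, Numer. Math. 57 (1990).
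12. G. H. Hardy, J. E. Littlewood and G. Pólya, *Inequalities*, 2nd ed., Cambridge University Press, 1952.
13. F. R. Gantmacher and M. G. Krein, *Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems*, AMS Chelsea, 2002.
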